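\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\pmsX}{\mathbf{P}(\Xcal)}
\newcommand{\bdU}{\partial\mathbf{U}_{\Ncal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Dexp}{D_{\mathrm{exp}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

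\title{Optimal reference measures\\ and the price of maximum entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential family on a finite set reconstructs a probability distribution from the expectation values of its sufficient statistics. This article compares the worst-case information divergence of this reconstruction, for the best reference measure, with that of the best rule using the same data. In codimension $m$ some reference measure achieves $\log(m+1)$, and the cases of equality are classified. If the data determine every distribution up to a factor $\rho$, then the bound improves to an inequality of Fano type, which is sharp for all $m$ and $\rho$. The largest possible excess of the best exponential family over the best rule is $\log(m\log\log m/\log m)+o(1)$. The excess is unbounded even when the best rule has error exactly $\log(2)$.
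\end{abstract}

\section{Introduction}

Consider the simplex $\pmsX$ of probability distributions on a set $\Xcal$ with $N$ elements. Suppose that only the expectation values of certain functions on $\Xcal$ are observed. Then two distributions are indistinguishable if their difference lies in a linear space $\Ncal\subseteq\{u\in\Rb^{\Xcal}:\sum_xu(x)=0\}$, the \emph{normal space}. The sets $(P+\Ncal)\cap\pmsX$, $P\in\pmsX$, are its \emph{fibers}. Throughout, $m=\dim\Ncal\ge1$.

Each strictly positive measure $\nu$ defines an exponential family $\Ecal_\nu$ with normal space $\Ncal$ and reference measure $\nu$. Its closure meets each fiber in one point, the distribution of maximum entropy relative to $\nu$. Replacing $P$ by this point causes the error $D_{\Ecal_\nu}(P)=\inf_{Q\in\Ecal_\nu}D(P\|Q)$. The subject of this article is the following question:
\begin{itemize}
\item Let $\Ncal$ be given. How small can $\max D_{\Ecal_\nu}$ be made by the choice of $\nu$? How much worse can the best exponential family be than the best reconstruction of any kind?
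\end{itemize}

The maximization of the divergence from a fixed exponential family goes back to Ay~\cite{Ay}; see \cite{Matus,RauhMax,AH} for later developments. Rauh~\cite{RauhOpt} asked which families of a given dimension make the maximum small. He showed that the maximum is at least $\log(2)$, studied the families attaining this value, and observed that for $N=3$ and $m=1$ it is always attained by a suitable reference measure \cite[Proposition~21]{RauhOpt}. This observation is the starting point here. For $m\ge2$ the optimization of the reference measure does not appear to have been considered.

\begin{defi}
A \emph{reconstruction rule} is a map $g:\pmsX\to\pmsX$ that is constant on the fibers. Let
\[
\Dexp(\Ncal)=\inf_\nu\,\max_PD_{\Ecal_\nu}(P),\qquad
C(\Ncal)=\inf_g\,\sup_PD(P\|g(P)).
\]
Let $\rho(\Ncal)$ be the smallest number $\rho$ such that some reconstruction rule satisfies $P\le\rho\,g(P)$ pointwise for all $P$.
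\end{defi}

Clearly $C\le\Dexp$ and $C\le\log\rho$. A standard argument for Jaynes' principle~\cite{Jaynes} is that the maximum entropy distribution minimizes the worst expected code length on a fiber~\cite{Topsoe,GD}. The divergence, however, is the redundancy of the code, and $\Dexp-C$ measures how far the principle is from being minimax in this sense. For a fair comparison $\nu$ has to be free: If $\Ncal$ is spanned by the difference between a point measure and the uniform distribution, then the uniform reference measure has error $\log(N)$, while $\Dexp=\log(2)$. A different variation, in which $\nu$ is kept and the divergence is changed, is treated in~\cite{BLG}.

The question is answered by four theorems.
\begin{enumerate}
\item[(i)] Every normal space satisfies $\Dexp\le\log(m+1)$, whatever the number of states. The reference measure is explicit, and the cases of equality are classified (Theorem~\ref{thm:universal}).
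\item[(ii)] Let $m\ge2$, let $\kappa=1/(\rho-1)$, and let $h$ be the binary entropy. Then
\[
\Dexp\le\log\bigl(1+e^{h(\kappa)}(m-1)^{1-\kappa}\bigr),
\]
and equality occurs for every possible pair $(m,\rho)$ (Theorem~\ref{thm:fano}).
\item[(iii)] There are normal spaces with $C=\log(2)$ and arbitrarily large $\Dexp$ (Theorem~\ref{thm:onebit}).
\item[(iv)] As $m\to\infty$,
\[
\sup_{\dim\Ncal=m}\bigl(\Dexp(\Ncal)-C(\Ncal)\bigr)=\log\frac{m\log\log m}{\log m}+o(1)
\]
(Theorem~\ref{thm:gap}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the known facts that are used. Section~\ref{sec:ref} gives a dual formula for $\Dexp$ and proves (i). Sections~\ref{sec:fano}, \ref{sec:onebit} and~\ref{sec:gap} are devoted to (ii), (iii) and (iv).

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, $0\log0=0$, and $H$ is the Shannon entropy. For a vector or matrix $u$ write $u=u^+-u^-$ for the decomposition into positive and negative parts. For $\Zcal\subseteq\Xcal$ let $u(\Zcal)=\sum_{x\in\Zcal}u(x)$. Inequalities and maxima of vectors are understood pointwise.

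\subsection{Exponential families and the function $\Dbar$}

The family $\Ecal_\nu$ consists of the probability distributions proportional to $\nu e^{\vartheta}$ with $\vartheta\in\Ncal^\perp$. It has codimension $m$ in $\pmsX$. Let $D(P\|\nu)=\sum_xP(x)\log(P(x)/\nu(x))$. If $\Fcal$ is the fiber of $P$, then
\begin{equation}\label{eq:pyth}
D_{\Ecal_\nu}(P)=D(P\|\nu)-\min_{Q\in\Fcal}D(Q\|\nu),
\end{equation}
and this number is the divergence of $P$ from the minimizer \cite[Theorem~A]{RauhMax}.

For $u\in\Ncal$ let
\[
R(u)=\sum_xu(x)\log|u(x)|,\qquad \Dbar_\nu(u)=R(u)-\langle u,\log\nu\rangle.
\]
Since $u(\Xcal)=0$, one has $R(\alpha u)=\alpha R(u)$ for all $\alpha\in\Rb$. Let $\bdU=\{u\in\Ncal:u^+(\Xcal)=1\}$.

\begin{thm}[Rauh]\label{thm:rauh}
$\max D_{\Ecal_\nu}=\log\bigl(1+\exp\max_{\bdU}\Dbar_\nu\bigr)$.
\end{thm}
\begin{proof}
See \cite[Theorem~3 and equation~(23)]{RauhMax}.
\end{proof}

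Consequently,
\begin{equation}\label{eq:beta}
\Dexp=\log(1+e^{\beta}),\qquad\text{where }\beta=\beta(\Ncal):=\inf_\nu\max_{\bdU}\Dbar_\nu.
\end{equation}

\subsection{Fibers as channels}

A reconstruction rule can be optimized on each fiber separately, so $C$ and $\rho$ are given by classical formulas. The redundancy-capacity theorem~\cite{Kemperman,CT} says that
\begin{equation}\label{eq:capacity}
C(\Ncal)=\sup\ \Eb\,D(P\|\Eb P),
\end{equation}
where $P$ runs through the random distributions that take finitely many values, all in one fiber. As in Shtarkov's work~\cite{Shtarkov}, normalizing $\max_{P\in\Fcal}P$ on each fiber $\Fcal$ gives
\begin{equation}\label{eq:shtarkov}
\rho(\Ncal)=\sup_{\Fcal}\sum_x\max_{P\in\Fcal}P(x).
\end{equation}
Lower bounds on $C$ will come from a form of Fano's inequality.

\begin{lemma}\label{lem:testing}
Let $P_1,\dots,P_r$ lie in one fiber, let $\Ycal_1,\dots,\Ycal_r\subseteq\Xcal$ be disjoint, and let $\alpha=\frac1r\sum_kP_k(\Ycal_k)$. Then $C\ge\alpha\log r-h(\alpha)$.
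\end{lemma}
\begin{proof}
For any $Q\in\pmsX$ the number $q=\frac1r\sum_kQ(\Ycal_k)$ is at most $1/r$. By the log sum inequality,
$\frac1r\sum_kD(P_k\|Q)\ge\alpha\log\frac\alpha q+(1-\alpha)\log\frac{1-\alpha}{1-q}\ge\alpha\log r-h(\alpha)$.
\end{proof}

For $u\in\bdU$ the distributions $u^+$ and $u^-$ lie in one fiber. Hence $C\ge\log(2)$ and $\rho\ge2$.

\section{Optimal reference measures}
\label{sec:ref}

By \eqref{eq:beta}, choosing $\nu$ amounts to approximating $R$ uniformly on $\bdU$ by a linear functional. This section describes the dual problem and proves the following bound.

\begin{thm}\label{thm:universal}
Every normal space of dimension $m$ satisfies $\Dexp\le\log(m+1)$ and $\rho\le m+1$. Moreover, $\Dexp=\log(m+1)$ if and only if
\[
\Ncal=\Bigl\{\sum_{j=0}^mc_j\mu_j:\sum_{j=0}^mc_j=0\Bigr\}
\]
for some $\mu_0,\dots,\mu_m\in\pmsX$ with disjoint supports.
\end{thm}

\begin{defi}
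A finite matrix $U=(U(i,x))$ with columns indexed by $\Xcal$ is \emph{balanced} if its rows $U_i$ lie in $\Ncal$, if $\sum_iU_i=0$, and if the entries of $U^+$ add up to one.
\end{defi}

If $U$ is balanced, then $U^+$ and $U^-$ are two joint distributions of a pair $(I,X)$ with the same marginals. These marginals will be denoted by $\lambda_i$ and $M(x)$. Write $H^\pm$ for the conditional entropy of $I$ given $X$ under $U^\pm$. Then
\begin{equation}\label{eq:value}
\sum_iR(U_i)=H(U^-)-H(U^+)=H^--H^+.
\end{equation}
This number is the \emph{value} of $U$. The usual duality argument for Chebyshev approximation gives:

\begin{prop}\label{prop:dual}
The number $\beta(\Ncal)$ is the largest value of a balanced matrix. It is attained by a matrix with $m+1$ rows, some of which may be zero. The infimum over $\nu$ in \eqref{eq:beta} is attained.
\end{prop}
\begin{proof}
For any balanced $U$ and any $\nu$,
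\[
\sum_iR(U_i)=\sum_i\Dbar_\nu(U_i)\le\sum_i\lambda_i\max_{\bdU}\Dbar_\nu=\max_{\bdU}\Dbar_\nu.
\]
Conversely, let $\mathbf K\subseteq\Ncal\times\Rb$ be the convex hull of the compact set $\{(u,R(u)):u\in\bdU\}$. The concave function $\varphi(u)=\max\{s:(u,s)\in\mathbf K\}$ is defined on a neighbourhood of $0$, so it has a supergradient at $0$. Any linear functional on $\Ncal$ can be written as $\langle\cdot,\log\nu\rangle$. Hence there is a $\nu$ with $\Dbar_\nu\le\varphi(0)$ on $\bdU$.

Write $(0,\varphi(0))=\sum_i\lambda_i(u_i,R(u_i))$ as a convex combination with $\lambda_i>0$ and $u_i\in\bdU$. All these points lie in the $m$-dimensional affine space $\{(u,s):s=\varphi(0)+\langle u,\log\nu\rangle\}$, so by Carath\'eodory's theorem $m+1$ of them suffice. The matrix with rows $\lambda_iu_i$ is balanced and has value $\varphi(0)$.
\end{proof}

The maximal divergence from a partition model is the logarithm of the size of its largest block \cite[Lemma~16]{RauhOpt}. The upper bound extends to partitions of unity, provided that the reference measure is adapted.

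\begin{lemma}\label{lem:unity}
Let $t_1,\dots,t_k\in\Ncal^\perp$ be nonzero non-negative functions such that $\sum_jt_j=\one$ and $|\supp(t_j)|\le c$ for all $j$. Then $\rho\le c$, and
\[
\max D_{\Ecal_\nu}\le\log(c)\qquad\text{for }\nu(x)=\prod_jt_j(x)^{-t_j(x)}.
\]
\end{lemma}
\begin{proof}
For $P\in\pmsX$ let $(X,J)$ have the joint distribution $P(x)t_j(x)$. Then
\[
-D(P\|\nu)=H(X)+H(J|X)=H(J)+H(X|J).
\]
The distribution of $J$ is constant on each fiber, and $0\le H(X|J)\le\log(c)$. Thus \eqref{eq:pyth} gives $D_{\Ecal_\nu}(P)\le\log(c)$. If $Q_j$ is the uniform distribution on $\supp(t_j)$, then the rule $g(P)=\sum_j\langle t_j,P\rangle Q_j$ satisfies $g(P)(x)\ge\sum_jt_j(x)P(x)/c=P(x)/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The non-negative functions in $\Ncal^\perp$ form a pointed polyhedral cone containing $\one$. Therefore $\one$ is a sum of functions $t_j$ on extreme rays. The elements of $\Ncal^\perp$ supported in $\supp(t_j)$ form a space of dimension at least $|\supp(t_j)|-m$, and extremality forces this dimension to be one. So Lemma~\ref{lem:unity} applies with $c=m+1$.

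Suppose that $\Dexp=\log(m+1)$, that is, $\beta=\log(m)$. Take a balanced matrix $U$ with $m+1$ rows and value $\log(m)$. Every nonzero column has a positive entry, and hence at most $m$ negative entries. By \eqref{eq:value}, $H^-=\log(m)$ and $H^+=0$. Thus every nonzero column has one positive entry and $m$ equal negative entries. In other words, $U_i=a_i-\frac1{m+1}\sum_ja_j$, where $a_0,\dots,a_m$ are non-negative vectors with disjoint supports. As $U_i(\Xcal)=0$, all $a_j$ have the same mass, which is positive. Let $\mu_j=a_j/a_j(\Xcal)$. The rows of $U$ span the space displayed in the theorem. This space has dimension $m$, so it equals $\Ncal$.

Conversely, if $\Ncal$ has this form, then $\mu_0,\dots,\mu_m$ lie in one fiber, and $\Dexp\ge C\ge\log(m+1)$ by Lemma~\ref{lem:testing}.
\end{proof}

The theorem has a consequence that does not mention exponential families.

\begin{cor}\label{cor:rank}
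If two joint distributions $P,Q$ of a pair of finite random variables have the same marginals, then
\[
|H(P)-H(Q)|\le\log\bigl(1+\rank(P-Q)\bigr).
\]
\end{cor}
\begin{proof}
Assume $P\ne Q$, let $\Ncal$ be the row space of $P-Q$, and let $\nu$ be an optimal reference measure. Write the nonzero rows of $P$ and $Q$ as $\lambda_iP_i$ and $\lambda_iQ_i$ with $P_i,Q_i\in\pmsX$. Then $P_i$ and $Q_i$ lie in one fiber, and $\sum_i\lambda_iP_i=\sum_i\lambda_iQ_i$. By \eqref{eq:pyth},
\[
H(Q)-H(P)=\sum_i\lambda_i\bigl(D(P_i\|\nu)-D(Q_i\|\nu)\bigr)\le\log(m+1).
\]
The roles of $P$ and $Q$ can be exchanged.
\end{proof}

Equality holds for the uniform distributions on a square and on its diagonal.

Two later constructions use the following lower bound. Let $V_n=\{v\in\Rb^n:\sum_iv_i=0\}$, and let $v^l=e_l-\frac1n\one\in V_n$ for $l=1,\dots,n$.

\begin{lemma}\label{lem:paired}
Let $n=m+1$, and let $\Ncal=\{(v,Sv):v\in V_n\}$, where $S$ is a linear map whose nonzero coordinate functions come in pairs that differ by a sign. If $\|Sv^l\|_1\le s\|v^l\|_1$ for all $l$, then $\Dexp\ge\beta\ge\log(m)/(1+s)$.
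\end{lemma}
\begin{proof}
The vectors $u^l=(v^l,Sv^l)$ add up to zero. The paired coordinates cancel in $R$, so $R(u^l)=R(v^l)=\frac mn\log(m)$. Furthermore, $(u^l)^+(\Xcal)\le(1+s)\frac mn$. After normalization the $u^l$ are the rows of a balanced matrix of value at least $\log(m)/(1+s)$.
\end{proof}

\section{Reconstruction up to a factor}
\label{sec:fano}

The number $\rho$ lies between $2$ and $m+1$. The next theorem gives the largest value of $\Dexp$ for each $\rho$ in this range.

\begin{thm}\label{thm:fano}
Let $m\ge2$ and $\kappa=1/(\rho(\Ncal)-1)$. Then
\[
\beta(\Ncal)\le F(\kappa):=h(\kappa)+(1-\kappa)\log(m-1).
\]
For every $\kappa\in[1/m,1]$ there is a normal space of dimension $m$ on $m(m+1)$ states with $\rho=1+1/\kappa$ and $\beta=F(\kappa)$.
\end{thm}

The first step is to show that a rule attaining $\rho$ can be chosen linear. The separation argument is the one known from Blackwell's comparison of experiments~\cite{Blackwell}. A Markov kernel $T$ on $\Xcal$ acts on vectors by $(Tu)(y)=\sum_xT(y|x)u(x)$.

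\begin{lemma}\label{lem:kernel}
Let $\kappa>0$. Then $\rho(\Ncal)\le1+1/\kappa$ if and only if there is a Markov kernel $T$ such that $Tu=-\kappa u$ for all $u\in\Ncal$.
\end{lemma}
\begin{proof}
Given $T$, the map $g(P)=(\kappa P+TP)/(1+\kappa)$ is constant on fibers, and $P\le(1+1/\kappa)g(P)$.

Now let $\rho\le1+1/\kappa$, and let $(u_y)_{y\in\Xcal}$ be any family in $\Ncal$. Put $W=\max_y(-u_y)$ and $w=W(\Xcal)$. The vectors $W+u_y$ are non-negative and have mass $w$. If $w>0$, then the distributions $(W+u_y)/w$ lie in one fiber, and \eqref{eq:shtarkov} yields
\begin{equation}\label{eq:asym}
\kappa\sum_x\max_yu_y(x)\le w.
\end{equation}
If $w=0$, then all $u_y$ equal $-W$, and \eqref{eq:asym} holds as well.

The restrictions of Markov kernels to $\Ncal$ form a compact convex set of linear maps $\Ncal\to\Rb^\Xcal$. Every linear functional on the space of such maps has the form $A\mapsto\sum_y(Au_y)(y)$ with $u_y\in\Ncal$. By \eqref{eq:asym},
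\[
\min_T\sum_y(Tu_y)(y)=\sum_x\min_yu_y(x)=-w\le-\kappa\sum_yu_y(y).
\]
So no functional strictly separates the map $u\mapsto-\kappa u$ from this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fano}]
Let $T$ be as in Lemma~\ref{lem:kernel}, and let $U$ be a balanced matrix with $m+1$ rows and value $\beta$. Let $V$ be the joint distribution with rows $V_i=TU_i^-$. Since $V_i=TU_i^++\kappa U_i\ge\kappa U_i$ and $V_i\ge0$,
\begin{equation}\label{eq:dominate}
V\ge\kappa U^+.
\end{equation}
Let $\pi(i|y)=U^+(i,y)/M(y)$, with $\pi(i|y)=0$ if $M(y)=0$. Put
\[
\gamma=\frac{1-\kappa}{m-1},\qquad q(i|y)=(\kappa-\gamma)\pi(i|y)+\gamma.
\]
From $\kappa\ge1/m$ it follows that $\gamma\le\kappa$. Hence $q\ge\gamma$ and $q\ge\kappa\pi$, and any $m$ of the numbers $q(\cdot|y)$ have sum at most $\kappa-\gamma+m\gamma=1$. Each column of $U^-$ has at most $m$ nonzero entries. Gibbs' inequality therefore gives, for all $y$ and all $x$ with $M(x)>0$,
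\[
-\sum_iU^-(i,x)\log\frac{U^-(i,x)}{M(x)}\le-\sum_iU^-(i,x)\log q(i|y).
\]
Multiply by $T(y|x)$ and sum over $x$ and $y$. By \eqref{eq:dominate}, $V-\kappa U^+$ is non-negative of mass $1-\kappa$, and so
\begin{align*}
H^-&\le-\sum_{i,y}V(i,y)\log q(i|y)\\
&\le-\kappa\sum_{i,y}U^+(i,y)\log\bigl(\kappa\pi(i|y)\bigr)-(1-\kappa)\log\gamma=\kappa H^++F(\kappa).
\end{align*}
Thus $\beta=H^--H^+\le F(\kappa)$.

To prove sharpness, fix $\kappa\in[1/m,1]$ and put $\theta=(m\kappa-1)/(m-\kappa)\in[0,1]$. Let $\Xcal$ be the set of pairs $(i,j)$ of distinct elements of $\{1,\dots,m+1\}$, and let $\Ncal$ consist of the vectors
\[
u(i,j)=c_i-\theta c_j,\qquad c\in V_{m+1}.
\]
If $u=0$, then all $c_i$ are equal, because $m+1\ge3$. Hence $\dim\Ncal=m$.

Let $T$ move $(k,i)$ to $(i,k)$ with probability $\kappa\theta$, and otherwise to $(i,j)$ with $j\ne i$ chosen uniformly. Then
\[
(Tu)(i,j)=\kappa\theta(c_j-\theta c_i)-(1-\kappa\theta)\Bigl(\frac1m+\theta\Bigr)c_i=-\kappa\,u(i,j),
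\]
since $\theta+(1-\kappa\theta)/m=\kappa$. So $\rho\le1+1/\kappa$.

The choices $c=v^1,\dots,v^{m+1}$ give, after normalization, the rows of a balanced matrix. Up to a positive factor, its column $(i,j)$ has the entry $1$ in row $i$, the entry $-\kappa$ in row $j$, and the entry $-(1-\kappa)/(m-1)$ in each other row. Thus $H^+=0$ and $H^-=F(\kappa)$, so that $\beta\ge F(\kappa)$. As $F$ is strictly decreasing on $[1/m,1]$, the first part of the theorem forces $\rho=1+1/\kappa$ and $\beta=F(\kappa)$.
\end{proof}

\section{Normal spaces with error $\log(2)$}
\label{sec:onebit}

Each of the three numbers $\Dexp$, $\log\rho$ and $C$ is at least $\log(2)$. The first two attain this value for the same normal spaces, but the third behaves differently.

\begin{prop}\label{prop:onebit}
$\Dexp(\Ncal)=\log(2)$ if and only if $\rho(\Ncal)=2$.
\end{prop}

\begin{thm}\label{thm:onebit}
There is a constant $c>0$ such that for all large $m$ some normal space of dimension $m$ satisfies
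\[
C=\log(2)\qquad\text{and}\qquad\Dexp\ge c\log\log m.
\]
\end{thm}

The proofs follow after three lemmas. The idea for the theorem is to add pairs of states to $V_n$, as in Lemma~\ref{lem:paired}. Such a pair contributes at most one bit per unit of mass to \eqref{eq:capacity}. The pairs will be chosen so that their deficit compensates any surplus on the first $n$ states.

Let $Z$ be a real random variable with finitely many values, the smallest being $Z_*$ and the largest $Z^*$. For $Z\ge0$ write $\Ent(Z)=\Eb(Z\log Z)-\Eb Z\log\Eb Z$. Define
\begin{align*}
\Phi(Z)&=\Ent(Z-Z_*)-\log(2)\,\Eb(Z-Z_*),& \Psi(Z)&=-\Phi(Z)-\Phi(-Z),\\
\mu(Z)&=\tfrac12(Z^*+Z_*)-\Eb Z,& e(Z)&=\Eb\min\{Z-Z_*,Z^*-Z\}.
\end{align*}
These functionals are translation invariant and positively homogeneous. Let $d=Z^*-Z_*$, $f=(Z-Z_*)/d$ and $p=\Eb f$, where $f=\frac12$ if $d=0$. Then
\begin{align}
\Phi(Z)&=d\bigl(\Eb(f\log f)-p\log(2p)\bigr)\le d(\tfrac12-p)=\mu(Z),\label{eq:Phi}\\
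\Psi(Z)&=d\bigl(\Eb h(f)+\log(2)-h(p)\bigr)\ge e(Z)+2d(\tfrac12-p)^2.\label{eq:Psi}
\end{align}
The last step uses $h(f)\ge\min\{f,1-f\}$ and Pinsker's inequality. Among three independent copies $Z,Z',Z''$, two share a nearest endpoint of $[Z_*,Z^*]$. Hence
\begin{equation}\label{eq:triple}
\Psi(Z)\ge e(Z)\ge\tfrac13\,\Eb\min\{|Z-Z'|,|Z-Z''|,|Z'-Z''|\}.
\end{equation}

\begin{lemma}\label{lem:criterion}
If $\sum_x\Phi(u(x))\le0$ for every random vector $u\in\Ncal$ with finitely many values, then $C(\Ncal)=\log(2)$.
\end{lemma}
\begin{proof}
The functional $\Ent$ is subadditive by the log sum inequality, and it vanishes on constants. Thus $\Ent(Z)-\log(2)\Eb Z\le\Phi(Z)$ whenever $Z\ge0$. A random distribution as in \eqref{eq:capacity} has the form $P=P_0+u$ with $P_0$ fixed and $u\in\Ncal$, and
\[
\Eb D(P\|\Eb P)-\log(2)=\sum_x\bigl(\Ent(P(x))-\log(2)\Eb P(x)\bigr)\le\sum_x\Phi(u(x)).\qedhere
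\]
\end{proof}

\begin{lemma}\label{lem:three}
Let $v$ be a random vector in $V_n$ with finitely many values. Put $\mu=\sum_i\mu(v_i)$ and $\psi=\sum_i\Psi(v_i)$, and assume $\mu>K\psi$ for some $K\ge8$. Then, with probability at least $1/48$, the three $\ell_1$-distances between three independent copies of $v$ are all at least $\mu/8$, and two of them are at least $K\mu/8$.
\end{lemma}
\begin{proof}
Let $\delta=\sum_i\bigl((v_i)^*-(v_i)_*\bigr)$. By \eqref{eq:Psi} and the Cauchy--Schwarz inequality, $\mu^2\le\delta\psi/2$. Hence $\delta>2K\mu$ and $\psi<\mu/8\le\delta/16$. For a scalar variable,
\[
\Eb|Z-Z'|\ge d\,\Eb(f-f')^2=2d\bigl(p(1-p)-\Eb f(1-f)\bigr)\ge d/2-2\Psi(Z).
\]
Summing over the coordinates gives $\Eb\|v-v'\|_1\ge3\delta/8$. Since $\|v-v'\|_1\le\delta$, it follows that
\begin{equation}\label{eq:far}
\Pr\bigl(\|v-v'\|_1\ge\delta/4\bigr)\ge1/6.
\end{equation}

Next, let $G$ be an event of probability at least $7/8$. Then for all $a,b\in[Z_*,Z^*]$,
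\begin{equation}\label{eq:twopoint}
Z^*-\max\{a,b\}\le8\,\Eb\bigl(\one_G\min\{|Z-a|,|Z-b|\}\bigr)+8\Psi(Z).
\end{equation}
Indeed, if $\Pr(f\ge\frac12)\ge\frac14$, then $G\cap\{f\ge\frac12\}$ has probability at least $\frac18$, and \eqref{eq:twopoint} follows by integrating
\[
Z^*-\max\{a,b\}\le\min\{|Z-a|,|Z-b|\}+(Z^*-Z)
\]
over this event. Otherwise $p\le\frac14+e(Z)/d$. Then \eqref{eq:Psi} and the inequality $2z^2\ge z-\frac18$ give $\Psi(Z)\ge d/8$, which again implies \eqref{eq:twopoint}.

Let now $a,b\in V_n$ be any two values of $v$, and let $G$ be the event that $v$ has distance at most $\mu/8$ from $a$ or from $b$. Suppose that $\Pr(G)\ge7/8$. The coordinates of $a$, of $b$ and of $\Eb v$ add up to zero, so \eqref{eq:twopoint} yields
\begin{align*}
2\mu=\sum_i\bigl((v_i)^*+(v_i)_*-a_i-b_i\bigr)
&\le\sum_i\bigl((v_i)^*-\max\{a_i,b_i\}\bigr)\\
&\le\mu+8\psi<2\mu,
\end{align*}
a contradiction. Therefore, given the first two copies, the third has distance more than $\mu/8$ from both with probability at least $1/8$. The statement follows from \eqref{eq:far}, from $\delta/4>K\mu/2$ and from the triangle inequality.
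\end{proof}

The additional states will be indexed by linear functionals that detect such triples. They are obtained from the standard representation of the $\ell_1$-norm by Cauchy variables.

\begin{lemma}\label{lem:cauchy}
Let $n\ge K\ge e^{32}$. There is a random vector $\xi\in\Rb^n$ with finitely many values such that $\Eb|\xi_i|\le2\log n$ for all $i$ and
\[
\Eb\min\{|\langle\xi,x\rangle|,|\langle\xi,y\rangle|,|\langle\xi,z\rangle|\}\ge\frac{\eta\log K}{16}
\]
whenever $\|x\|_1\ge\eta>0$ and $\|y\|_1,\|z\|_1\ge K\eta$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\dots,\zeta_n$ be independent standard Cauchy variables. Then $\langle\zeta,x\rangle/\|x\|_1$ is standard Cauchy for every $x\neq0$. If $|\zeta_i|\le n^2$, then let $\xi_i$ be $\zeta_i$ rounded towards zero to a multiple of $1/K$. Otherwise let $\xi_i=0$. Then $\Eb|\xi_i|\le\frac1\pi\log(1+n^4)\le2\log n$, and $\|\xi-\zeta\|_\infty\le1/K$ outside an event of probability at most $1/K$.

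By homogeneity assume $\eta=1$, and let $t\ge1$. The event $|\langle\zeta,x\rangle|>2t\|x\|_1$ has probability $\frac2\pi\arctan\frac1{2t}\ge\frac1{4t}$. The event $|\langle\zeta,y\rangle|\le2t\|y\|_1/K$ has probability at most $\frac{4t}{\pi K}$, and likewise for $z$. Hence the minimum exceeds $t$ with probability at least $\frac1{4t}-\frac{4t}K$. Integration over $1\le t\le\sqrt K$ gives the lower bound $\frac18\log K-2\ge\frac1{16}\log K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
Let $n=m+1$ be large, and put $K=\sqrt{\log n}$ and $w=18432/\log K$. Let the vector $\xi$ of Lemma~\ref{lem:cauchy} take the values $\xi^j$ with probabilities $q_j$. Define $\Ncal=\{(v,Sv):v\in V_n\}$, where $Sv$ has the coordinates
\[
\pm Kv_i\quad(1\le i\le n)\qquad\text{and}\qquad\pm wq_j\langle\xi^j,v\rangle\quad(\text{all }j).
\]
Then $\|Sv\|_1\le(2K+4w\log n)\|v\|_1$. The factor is $O(\log m/\log\log m)$, and so $\Dexp\ge c\log\log m$ by Lemma~\ref{lem:paired}.

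Let $u=(v,Sv)$ be random, and define $\mu$ and $\psi$ as in Lemma~\ref{lem:three}. By \eqref{eq:Phi},
\[
\sum_x\Phi(u(x))\le\mu-K\psi-w\sum_jq_j\Psi(\langle\xi^j,v\rangle).
\]
If $\mu\le K\psi$, then the right hand side is not positive, because $\Psi\ge0$. If $\mu>K\psi$, then \eqref{eq:triple} and Lemmas~\ref{lem:three} and~\ref{lem:cauchy}, with $\eta=\mu/8$, give
\[
\sum_jq_j\Psi(\langle\xi^j,v\rangle)\ge\frac13\cdot\frac1{48}\cdot\frac\mu8\cdot\frac{\log K}{16}=\frac\mu w,
\]
with the same conclusion. Lemma~\ref{lem:criterion} shows that $C=\log(2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onebit}]
For $m=1$ both statements hold by Theorem~\ref{thm:universal}. Let $m\ge2$. If $\rho=2$, then $\beta\le F(1)=0$ by Theorem~\ref{thm:fano}.

Conversely, let $\beta=0$. For an optimal $\nu$ the odd function $\Dbar_\nu$ is nowhere positive, so $R$ is linear on $\Ncal$. Group the states whose coordinate functions on $\Ncal$ are nonzero and proportional into classes $\Zcal$. Then $u|_\Zcal=\ell_\Zcal(u)b_\Zcal$, with fixed vectors $b_\Zcal$ and pairwise non-proportional functionals $\ell_\Zcal$. Up to a linear function, $R$ equals $\sum_\Zcal b_\Zcal(\Zcal)\,\ell_\Zcal\log|\ell_\Zcal|$. Differentiability at a point where only $\ell_\Zcal$ vanishes forces $b_\Zcal(\Zcal)=0$. After rescaling, $b_\Zcal^+$ and $b_\Zcal^-$ are probability distributions. Let $T(\cdot|x)=b_\Zcal^\mp$ for $x\in\supp(b_\Zcal^\pm)$, and let $T$ fix the remaining states. Then $Tu=-u$ on $\Ncal$, and $\rho=2$ by Lemma~\ref{lem:kernel}.
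\end{proof}

\begin{rem}
The necessity of the condition $b_\Zcal(\Zcal)=0$ is due to Rauh \cite[Lemmas~22--24]{RauhOpt}. The proof shows that it is also sufficient for $\Dexp=\log(2)$. For lattice configurations that are not pyramids, the same condition characterizes self-duality of the toric variety \cite[Theorem~4.4]{BDR}.
\end{rem}

\section{The largest excess}
\label{sec:gap}

Theorem~\ref{thm:universal} bounds $\Dexp-C$ by $\log(m+1)$. This is not quite attained, because $C$ has to grow when $\Dexp$ comes close to its maximum.

\begin{thm}\label{thm:gap}
Let $\Gamma(t)=\log(t\log\log t/\log t)$. As $m\to\infty$,
\[
\sup_{\dim\Ncal=m}(\Dexp-C)=\Gamma(m)+o(1),
\]
where $\Xcal$ may be any finite set. For a fixed number of states $N\to\infty$,
\[
\Gamma(N)-\log(4)-o(1)\le\sup_{|\Xcal|=N}(\Dexp-C)\le\Gamma(N)+o(1).
\]
\end{thm}

In this section $L=\log(m+1)$, so that $\Gamma(m)=L-\log L+\log\log L+o(1)$. The upper bound rests on the next lemma, which turns a balanced matrix of large value into many nearly disjoint distributions in one fiber.

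\begin{lemma}\label{lem:sampling}
Let $\Delta=L-\beta(\Ncal)$ and $\Delta'=\max\{\Delta,\frac13\}$. If $\Delta\le\log L$, then
\[
C(\Ncal)\ge\log L-\log\log L-\log\Delta'-1-o(1),
\]
where the error term depends only on $m$.
\end{lemma}
\begin{proof}
Take a balanced matrix $U$ of value $\beta$ with at most $m+1$ rows, none of them zero. Write $U_i=\lambda_iu_i$, so that $u_i^\pm\in\pmsX$ and $\sum_i\lambda_iu_i^\pm=M$. All measures below are supported on $\supp(M)$. Put $f(i,x)=|u_i(x)|/M(x)$.

\emph{Step 1: $f$ is large under $U^+$ and small under $U^-$.}
Let $\Eb^\pm$ denote the expectation under $U^\pm$. The numbers $\Eb^\pm\log f$ are the mutual informations of $U^\pm$. They lie in $[0,L]$, and their difference is $\beta$ by \eqref{eq:value}. Hence
\[
\Eb^-\log f\le\Delta,\qquad\Eb^+(L-\log f)\le\Delta.
\]
Moreover, $\Eb^-(1/f)\le\sum_{i,x}\lambda_iM(x)=1$, and $\Eb^+f\le m+1=e^L$ because $f(i,x)\le1/\lambda_i$.

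If a random variable satisfies $\Eb Z\le\Delta$ and $\Eb e^{-Z}\le1$, then Markov's inequality for the non-negative variable $Z+e^{-Z}-1$ gives $\Pr(Z>t)\le\Delta/(t-1)$ for $t>1$. With $s=\sqrt L$ and $\tau=L-3s$ it follows that
\begin{equation}\label{eq:tails}
U^-(f>e^\tau)\le\frac\Delta{\tau-1},\qquad U^+(f<e^{L-s})\le\frac\Delta{s-1}.
\end{equation}

\emph{Step 2: a random family in one fiber.}
Let
\[
\ell=\lceil e^{L-2s}\rceil,\qquad r=\Bigl\lceil\frac L{\Delta'\log L}\Bigr\rceil.
\]
For large $m$ one has $r\le L$. Draw independent row indices $i_{kl}$, $1\le k\le r$, $1\le l\le\ell$, according to $\lambda$, and put
\[
F_k=\frac1\ell\sum_lu_{i_{kl}}^+,\qquad G_k=\frac1\ell\sum_lu_{i_{kl}}^-,\qquad W=\max_kG_k,\qquad w=W(\Xcal)\ge1.
\]
Then $\Eb F_k=\Eb G_k=M$ and $F_k-G_k\in\Ncal$. The vectors
\[
P_k=(W-G_k+F_k)/w\ge F_k/w
\]
are therefore probability distributions in one fiber.

\emph{Step 3: $w$ is close to one.}
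Split each $u_i^-$ into its parts on $\{x:f(i,x)\le e^\tau\}$ and on $\{x:f(i,x)>e^\tau\}$, and let $G_k=A_k+B_k$ be the corresponding decomposition. By \eqref{eq:tails}, $\Eb B_k(\Xcal)\le\Delta/(\tau-1)$. The variable $A_k(x)$ is the average of $\ell$ independent variables with values in $[0,e^\tau M(x)]$ and mean at most $M(x)$. Its variance is thus at most $e^\tau M(x)^2/\ell\le e^{-s}M(x)^2$. Since $W\le M+\sum_k(B_k+|A_k-\Eb A_k|)$,
\begin{equation}\label{eq:w}
\Eb(w-1)\le r\Bigl(\frac\Delta{\tau-1}+e^{-s/2}\Bigr)\le\frac{1+o(1)}{\log L}.
\end{equation}

\emph{Step 4: the $F_k$ are nearly disjoint.}
Let $\Zcal_k$ be the set of states $x$ such that $u^+_{i_{kl}}(x)\ge e^{L-s}M(x)>0$ for some $l$. Then $M(\Zcal_k)\le\ell e^{s-L}\le2e^{-s}$. By \eqref{eq:tails}, $\Eb F_k(\Zcal_k)\ge1-\Delta/(s-1)$. For $k'\ne k$, independence gives $\Eb F_k(\Zcal_{k'})=\Eb M(\Zcal_{k'})\le2e^{-s}$. The disjoint sets $\Ycal_k=\Zcal_k\setminus\bigcup_{k'\ne k}\Zcal_{k'}$ therefore satisfy
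\begin{equation}\label{eq:disjoint}
\Eb F_k(\Ycal_k)\ge1-\frac\Delta{s-1}-2re^{-s}=1-o\Bigl(\frac1{\log L}\Bigr).
\end{equation}

Finally, $P_k(\Ycal_k)\ge F_k(\Ycal_k)-(w-1)$. By \eqref{eq:w} and \eqref{eq:disjoint}, some outcome has
\[
\alpha:=\frac1r\sum_kP_k(\Ycal_k)\ge1-\frac{1+o(1)}{\log L}.
\]
As $\log r\le\log L$, Lemma~\ref{lem:testing} gives $C\ge\log r-1-o(1)$.
\end{proof}

The examples for the lower bounds need an elementary estimate.

\begin{lemma}\label{lem:calculus}
As $K\to\infty$, uniformly in $0<a\le1$,
\[
a\log\Bigl(1+K\frac{1-a}a\Bigr)+(1-a)\log(2)\le\log K-\log\log K-1+o(1).
\]
\end{lemma}
\begin{proof}
Let $t=K/(\log K-2\log\log K)$. Since $\log z\le\log t-1+z/t$, the left hand side is at most
$a(\log t-1+1/t)+(1-a)(K/t+\log(2))$.
The first bracket equals $\log K-\log\log K-1+o(1)$, and the second is smaller for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
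Let $\dim\Ncal=m$ and $\Delta=L-\beta$. If $\Delta>\log L$, then $\Dexp\le L-\log L+o(1)$ by \eqref{eq:beta}. Otherwise $\Dexp=L-\Delta+o(1)$, and Lemma~\ref{lem:sampling} gives
\[
\Dexp-C\le L-\log L+\log\log L+(1-\Delta+\log\Delta')+o(1).
\]
The bracket is not positive. This proves the upper bound in terms of $m$. The upper bound in terms of $N$ follows from this and Theorem~\ref{thm:universal}, since $m<N$ and $\Gamma$ eventually increases to infinity.

For the first lower bound let $n=m+1$ and $\epsilon=1/L$. Let $\Xcal$ be the disjoint union of $\{1,\dots,n\}$ and $\{1,\dots,n\}^2$, and let $\Ncal$ consist of the vectors
\[
u(j)=v_j,\qquad u(i,j)=\frac\epsilon n(v_i-v_j),\qquad v\in V_n.
\]
Lemma~\ref{lem:paired} applies with $s=\epsilon$, so $\Dexp\ge L-1-o(1)$. The quantities
\[
a=\sum_jP(j),\qquad y_j=\epsilon P(j)+\sum_iP(i,j),\qquad P(i,j)+P(j,i)
\]
are constant on fibers, and $Y:=\sum_jy_j=\epsilon a+1-a$. Define a reconstruction rule $Q=g(P)$ by
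\[
Q(j)=\frac{ay_j}Y,\qquad Q(i,j)=\frac{P(i,j)+P(j,i)}2.
\]
Then $P(i,j)\le2Q(i,j)$. If $a>0$, then also
\begin{equation}\label{eq:ratio}
P(j)\le\frac{y_j}\epsilon=\Bigl(1+\frac{1-a}{\epsilon a}\Bigr)Q(j).
\end{equation}
By Lemma~\ref{lem:calculus} with $K=L$, it follows that $C\le\log L-\log\log L-1+o(1)$. Hence $\Dexp-C\ge\Gamma(m)-o(1)$.

For the second lower bound let $N=2n$, $m=n-1$ and $\epsilon=1/(2L)$. On the states $1,\dots,n,1',\dots,n'$ consider $\Ncal=\{(v,-\epsilon v):v\in V_n\}$. The vectors $v^l$ give a balanced matrix of value $\frac{1-\epsilon}{1+\epsilon}\log(m)=L-1+o(1)$. Let $a=\sum_jP(j)$, $y_j=\epsilon P(j)+P(j')$ and $Y=\epsilon a+1-a$, and put
\[
Q(j)=\frac{ay_j}Y,\qquad Q(j')=\frac{(1-a)y_j}Y.
\]
This is a reconstruction rule, and \eqref{eq:ratio} holds again. For $a<1$ the primed states contribute at most $(1-a)\log\frac Y{1-a}\le\epsilon$ to $D(P\|Q)$, and for $a=1$ they contribute nothing. Lemma~\ref{lem:calculus} with $K=2L$ gives
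\[
\Dexp-C\ge L-\log(2L)+\log\log L-o(1)=\Gamma(N)-\log(4)-o(1).
\]
If $N$ is odd, then add one state on which $\Ncal$ vanishes. Its probability is constant on fibers, and the rule can be applied to the conditional distribution on the other states.
\end{proof}

\section{Discussion}

The uniform distribution approximates every $P$ within $\log(N)$ without using any data. In the last example of Section~\ref{sec:gap}, no exponential family with the given statistics improves on this by more than a constant. The same expectation values nevertheless determine $P$ within $\log\log N$. A large value of $\max D_\Ecal$ therefore need not mean that the statistics carry little information, even if the reference measure is chosen optimally. Proposition~\ref{prop:dual} explains why: One vector $\log\nu$ has to serve all fibers, and it cancels from any family of normal vectors with sum zero.

The function $R$ also occurs in functional analysis. It is the restriction to vectors of sum zero of the quasi-linear map with which Ribe constructed a twisted sum of $\Rb$ and $\ell_1$ that is not locally convex~\cite{Ribe}. Estimates of logarithmic order for quasi-linear maps go back to Kalton~\cite{Kalton}. In this language, Theorem~\ref{thm:universal} says that on any $m$-dimensional space of such vectors $R(u)$ differs from some linear functional by at most $\frac12\log(m)\|u\|_1$, and that the constant is optimal.

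Two quantitative questions remain open. Theorem~\ref{thm:onebit} shows that $\Dexp$ is unbounded when $C=\log(2)$, but it does not determine the rate of growth. For a fixed number of states, Theorem~\ref{thm:gap} locates the largest excess only within an interval of length $\log(4)+o(1)$.

\end{document}
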